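# The Price of Unforeseen Graph Changes in Combinatorial Semi-Bandits with Causally Related Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider combinatorial semi-bandits whose rewards are related through a piecewise static causal graph. The existing analysis charges each graph change a constant, the cost of learning the new graph. We show that changes also have a multiplicative cost, which remains when every new graph is handed to the agent. We measure it by the best achievable ratio between the $\log T$ regret coefficient of a policy and the optimal coefficient under advance knowledge of the graphs. Let the total causal effects lie in $[1,\omega]$. For Bernoulli rewards, the best ratio is exactly $\omega$. For Gaussian rewards and at most $N$ graph segments, it lies between $(c_N\omega)^{2/3}$ and $((c_N\omega)^{1/3}+2)^2$, where the explicit constant $c_N$ rises from $2/(3\sqrt3)$ to $1/2$. The Gaussian lower bound uses a graph with two edges. The matching policy combines upper confidence bounds with *stockpiling* of samples while they are cheap. Such over-exploration is necessary: a policy within a factor $A$ of optimal on static graphs loses a factor $c_N\omega/\sqrt A$ on changing ones.

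## 1 Introduction

In a multi-armed bandit problem, an agent repeatedly chooses among arms with unknown reward distributions. In a stationary environment, the least achievable regret grows as $\log T$, with a coefficient determined by Lai and Robbins [8]. Each suboptimal arm contributes the product of two quantities: the number of samples needed to rule it out, and the regret of one sample. The same holds in the combinatorial semi-bandit problem in which the agent picks any $m$ of $K$ base arms [1, 7].

In semi-bandits with *causally related rewards*, the outcome of a base arm spreads through a directed graph before it is paid out [13, 2]. Nourani-Koliji, Bilaj, Rezaei Balef and Maghsudi [12] allow both the arm distributions and the graph to change. Distribution changes have been studied extensively. They force regret of order $\sqrt T$ [5], and Levy et al. [11] give near-matching bounds when the arms change in known groups. Graph changes appear milder. The policy of [12] relearns the graph in $K$ rounds and keeps its Upper Confidence Bound (UCB) indices. Accordingly, $N_{\mathbf W}$ graph segments enter its bound through the additive term $N_{\mathbf W}K\Delta_{\max}$.

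However, a graph change moves both factors of the Lai–Robbins product. An arm may be cheap to sample and easy to rule out under one graph, then expensive and hard to rule out under the next. An agent that foresees this collects its samples early. An agent that does not must decide how many to collect in case they are needed.

Exploring when it is cheap is the idea behind opportunistic bandits [15]. There, one common load multiplies all rewards, so the best arm never changes, and the analysis covers periodic or i.i.d. loads. For linear bandits with i.i.d. contexts, Hao et al. [6] and Tirinzoni et al. [14] attain the optimal $\log T$ coefficient by distributing exploration across contexts. In all these settings, cheap contexts keep returning, whereas a graph that has changed may never return. This brings our problem close to one-way trading [3] and online procurement with storage [16]. We borrow from that literature the competitive viewpoint and the idea of guarding against the worst continuation. What is specific here is that prices and required quantities are linked through the Kullback–Leibler divergence.

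In this work, we determine how close a policy can come to the optimal coefficient without knowing the future graphs. The answer is exact for Bernoulli rewards. For Gaussian rewards, we obtain the exponent and the leading constant for every number of graph changes, together with the trade-off against performance on static graphs. To our knowledge, no bounds on this ratio were known. To isolate the effect of the graph, we keep the arm distributions fixed and reveal each graph when it takes effect. All results are asymptotic in $T$.

**Section 2** formulates the problem, and **Section 3** develops the policy. **Section 4** states the results, and **Section 5** evaluates them numerically. **Section 6** concludes. The proofs are in the supplementary material.

## 2 Problem Formulation

At each time $t\le T$, the agent selects $\mathbf x_t\in\{0,1\}^K$ with at most $m$ nonzero entries, where $K\ge m+2$. The instantaneous rewards $b_{k,t}$ are independent across arms and rounds, with unknown means $\mu_k$. They belong to one of two known families.

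- **Bernoulli.** Here $\mu_k\in(0,1)$, and $d$ is the binary relative entropy, with $d(x,y)=\infty$ for $x<1\le y$. This family lies within the bounded model of [12].
- **Gaussian.** Here $\mu_k>0$. The common known variance is rescaled to $1/2$, so that $d(x,y)=(x-y)^2$.

Following [12], the agent observes
$$\mathbf z_t=\operatorname{diag}(\mathbf b_t)\mathbf x_t\qquad\text{and}\qquad \mathbf y_t=\mathbf W_t\mathbf y_t+\mathbf z_t,$$
where $\mathbf W_t\ge0$ is the adjacency matrix of a directed acyclic graph. The payoff is $\mathbf 1^\top\mathbf y_t=\mathbf w^\top\mathbf z_t$, where $\mathbf w^\top=\mathbf 1^\top(\mathbf I-\mathbf W_t)^{-1}$ is the vector of *total effects*. Its entries are at least $1$. We assume that they are at most a known $\omega>1$, which plays the role of $\omega_{\max}$ in [12].

An *instance* $\nu$ consists of the means, graphs $\mathbf W^{(1)},\dots,\mathbf W^{(N_{\mathbf W})}$, and fractions $0=a_0<\dots<a_{N_{\mathbf W}}=1$. Graph $i$ is in force during *segment* $i$, the rounds in $(a_{i-1}T,a_iT]$. Its total effects are $w_{k,i}$. We require the values $w_{k,i}\mu_k$ to be distinct within each segment. The instance is *static* if $N_{\mathbf W}=1$.

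The agent knows $T$ and is shown each graph at the start of its segment. It knows neither the length of that segment nor the later graphs. The regret $\mathcal R(T)$ is the expected loss against the best super arm of each segment. We write $\Delta_{\min}$ and $\Delta_{\max}$ for the smallest and largest positive gaps of a super arm.

Let $S_i$ be the optimal super arm of segment $i$, and let $\theta_i=\min_{k\in S_i}w_{k,i}\mu_k$. For $k\notin S_i$, define the *price* and the *demand*
$$p_{k,i}=\theta_i-w_{k,i}\mu_k,\qquad n_{k,i}=\frac1{d(\mu_k,\theta_i/w_{k,i})}.$$
For Gaussian rewards, they satisfy
$$p_{k,i}\sqrt{n_{k,i}}=w_{k,i}\in[1,\omega].\tag{1}$$

Let $L_k$ be the number of segments before arm $k$ is first optimal, with $L_k=N_{\mathbf W}$ if it never is. For $i\le L_k$, set $P_{k,i}=\min_{j\le i}p_{k,j}$ and $D_{k,i}=\max_{j\le i}n_{k,j}$, with $P_{k,0}=\infty$ and $D_{k,0}=0$. Define
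$$C_k=\sum_{i\le L_k}P_{k,i}\,(D_{k,i}-D_{k,i-1}),\qquad C(\nu)=\sum_kC_k .$$
Thus every increase in demand is paid at the lowest price seen so far. Lemma 1 shows that $C(\nu)$ is the optimal coefficient when the graphs are known in advance.

A policy is *$B$-competitive* on a class of instances if
$$\limsup_{T\to\infty}\frac{\mathcal R(T)}{\log T}\le B\,C(\nu)\quad\text{for every }\nu\text{ in the class}.$$
For $2\le N\le\infty$, let $\rho_N(\omega)$ be the infimum of the values $B$ achievable on the class $\{N_{\mathbf W}\le N\}$.

## 3 The Learning Algorithm

We first describe how many samples to collect from one arm, and then turn this rule into a policy.

### 3.1 Stockpiling Strategy

Fix an arm and drop the index $k$. A *schedule* is a sequence $0=X_0\le X_1\le\dots\le X_L$ with $X_i\ge n_i$. The *stock* $X_i$ is the number of samples held after segment $i$, in units of $\log T$. The *cost* of the schedule is $\sum_ip_i(X_i-X_{i-1})$.

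Call segment $i$ a *record* if $p_i<P_{i-1}$. Given parameters $\lambda,M\ge0$, the stockpiling rule is
$$X_i=\begin{cases}\max\{X_{i-1},\;n_i,\;\lambda^2/p_i^2,\;M D_{i-1}\}&\text{if $i$ is a record},\\ \max\{X_{i-1},\;n_i\}&\text{otherwise}.\end{cases}\tag{2}$$
It uses only past and present graphs. The term $\lambda^2/p_i^2$ insures against a later rise in demand. The term $MD_{i-1}$ protects against cheap segments that alternate with small, expensive rises. Setting $\lambda=M=0$ gives the *lazy* rule $X_i=D_i$.

### 3.2 The SEM-UCB-St Algorithm

Let $s_k$ be the current number of samples of arm $k$, and let $\hat\mu_k$ be their average. The KL-UCB index [4] is $U_k=\max\{q:s_k\,d(\hat\mu_k,q)\le\log T\}$, with $q\in[0,1]$ for Bernoulli rewards.

> **Algorithm 1: SEM-UCB-St$(\lambda,M)$**
>
> 1. *Pilot.* Play each arm alone $s_0=\lceil\sqrt{\log T}\rceil$ times. Let $\tilde{\boldsymbol\mu}$ be the vector of averages.
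> 2. In each segment $i$:
>    - *Stockpiling.* With $\tilde{\boldsymbol\mu}$ in place of $\boldsymbol\mu$, find the arms that are optimal in none of the segments $1,\dots,i$, and compute their targets $\tilde X_{k,i}$ from (2). For each such $k$, while $s_k<\min\{\tilde X_{k,i}\log T,\ \log^2T\}$, play $k$ together with the $m-1$ arms of largest $w_{j,i}\tilde\mu_j$.
>    - *Index rounds.* For the rest of the segment, play the $m$ arms of largest $w_{k,i}U_k$.

Stockpiling is skipped if $\tilde{\boldsymbol\mu}$ lies outside the parameter range or produces tied values. Tracking a plug-in allocation with an optimistic fallback is a standard design [9, 6]. The new ingredient is the rule (2).

## 4 Theoretical Analysis

We begin with the benchmark, which adapts the classical arguments of [8, 1] to a sequence of deadlines.

**Lemma 1.** *Fix the graphs and the fractions $a_i$. Suppose a policy has regret $o(T^a)$ for every $a>0$ on all instances that share them. Then $\liminf_T\mathcal R(T)/\log T\ge C(\nu)$ on each of these instances. Conversely, some policy that is given the graphs in advance is $1$-competitive on all instances.*

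For $2\le N<\infty$, define
$$c_N=\sup_{1=u_0\le u_1\le\dots\le u_{N-1}}\ \frac1{u_{N-1}}\sum_{j=1}^{N-1}\frac{u_j-u_{j-1}}{\sqrt{u_j}} .$$
Then $c_2=2/(3\sqrt3)$, attained at $u_1=3$. The sum is a lower Riemann sum of $\int_1^u s^{-1/2}ds=2(\sqrt u-1)$ with $u=u_{N-1}$. The function $2(\sqrt u-1)/u$ has maximum $1/2$, so $c_N\uparrow c_\infty:=1/2$.

**Theorem 1 (Gaussian rewards).** *Let $2\le N\le\infty$.*

*(a) If a policy is $A$-competitive on static instances, with $A\ge1$, and $B$-competitive on $\{N_{\mathbf W}\le N\}$, then*
$$B\ge \frac{c_N\,\omega}{\sqrt A}.$$

*(b) Let $\lambda>0$ and $\beta=\max\{\lambda,\sqrt{c_N\omega/\lambda}\}$. Then SEM-UCB-St$(\lambda,\beta+2)$ is $\max\{1,\lambda^2\}$-competitive on static instances and $(\beta+2)^2$-competitive on $\{N_{\mathbf W}\le N\}$.*

For every $1\le A\le(c_N\omega)^{2/3}$, the choice $\lambda=\sqrt A$ determines the best $\sqrt B$ to within an additive $2$. In particular, a policy that is asymptotically optimal on static graphs loses a factor of at least $0.38\,\omega$ from a single change. Taking $A=B$ in (a) and $\lambda=(c_N\omega)^{1/3}$ in (b) gives the optimal ratio.

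**Corollary 1.** *For Gaussian rewards, all $K\ge m+2$, all $\omega>1$ and all $2\le N\le\infty$,*
$$(c_N\omega)^{2/3}\ \le\ \rho_N(\omega)\ \le\ \big((c_N\omega)^{1/3}+2\big)^2 .$$

The policy tuned for $N=\infty$ needs no information about the number of changes. For large $\omega$, its ratio exceeds the optimal ratio for one change by only about $19\%$.

With bounded rewards, a graph can make an arm irrelevant whatever its mean, so that its demand vanishes. A competitive policy may then be unable to afford any stockpile, and the answer changes.

**Theorem 2 (Bernoulli rewards).** *For all $K\ge m+2$, all $\omega>1$ and all $2\le N\le\infty$, we have $\rho_N(\omega)=\omega$. This ratio is attained by SEM-UCB-St$(0,0)$.*

**Remark 1 (comparison with [12]).** Without distribution changes, the $\log T$ coefficient in [12, Theorem 1] is $4K\omega^2m^2(m+1)\Delta_{\max}/\Delta_{\min}^2$. For Bernoulli rewards, Pinsker's inequality gives $p_{k,i}\sqrt{2n_{k,i}}\le\omega$. The lazy rule therefore costs at most $\omega\sqrt{2D_{k,L_k}}\le\omega^2/\Delta_{\min}$ per arm, which improves that coefficient to $K\omega^2/\Delta_{\min}$ in our setting. Theorem 2 shows where such improvements end: $\omega\,C(\nu)$ is attainable on all instances, and no smaller multiple of $C(\nu)$ is.

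**Remark 2 (unknown graphs).** The lower bounds hold a fortiori if the agent must detect and learn the graphs. For Theorem 1(b), it suffices to announce the change times. Playing arm $k$ alone reveals $w_{k,i}=\mathbf 1^\top\mathbf y_t/z_{k,t}$ almost surely, and these $N_{\mathbf W}K$ extra rounds do not affect the proof. We claim no upper bound for unannounced changes.

**Remark 3 (slow variation).** In [12], a penalty on $\|\mathbf W^{(i+1)}-\mathbf W^{(i)}\|_1$ is suggested for slowly varying graphs. Slow variation does not reduce our ratio. For any $\gamma>0$, the Gaussian bound $\rho_\infty(\omega)\ge(\omega/2)^{2/3}$ still holds when all these norms are at most $\gamma$ (Section S3).

## 5 Numerical Evaluation

Large values of $\omega$ arise from moderate edge weights. For example, the complete acyclic graph with unit weights has $\omega=2^{K-1}$. The table evaluates the bounds of Section 4, rounded outward. It involves no simulation.

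| $\omega$ | Bernoulli, $\rho_N$ | Gaussian, one change, $A=1$ | Gaussian, $\rho_2$ | Gaussian, $\rho_\infty$ |
|---|---|---|---|---|
| $10^2$ | $100$ | $\ge38$ | $[11,29]$ | $[13,33]$ |
| $10^3$ | $1000$ | $\ge384$ | $[52,87]$ | $[62,99]$ |
| $10^4$ | $10000$ | $\ge3849$ | $[245,313]$ | $[292,365]$ |

## 6 Conclusion

An unforeseen graph change can multiply the optimal logarithmic regret, even when learning the new graph is free. The worst-case factor is $\omega$ for Bernoulli rewards. For Gaussian rewards it is $(1+o(1))(c_N\omega)^{2/3}$ as $\omega\to\infty$, and reaching it requires giving up optimality on static graphs. Finite-horizon guarantees and general combinatorial action sets are natural next steps.

# Supplementary Material

## S1 From Schedules to Regret

Estimation may break a tie between two prices in either direction. We therefore call $J\subseteq\{1,\dots,L\}$ a *record set* if it contains every $i$ with $p_i<P_{i-1}$ and no $i$ with $p_i>P_{i-1}$. An *epoch* runs from one element of $J$ to just before the next, or to $L$. Throughout an epoch, $P_i$ equals the price of its first segment.

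A *rule* assigns to each $J$ a schedule that depends continuously on the prices and demands. Rule (2), with $J$ as its records, is an example.

**Lemma 2.** *Run Algorithm 1 with any rule. Suppose that on $\nu$, the schedule of arm $k$ costs at most $\Gamma_k$ for every record set. Then $\limsup_T\mathcal R(T)/\log T\le\sum_k\Gamma_k$.*

*Proof.* Fix $\varepsilon>0$. Prices and demands are continuous near $\boldsymbol\mu$, and there are finitely many record sets. Hence there is $\eta>0$ such that every $\tilde{\boldsymbol\mu}$ with $\|\tilde{\boldsymbol\mu}-\boldsymbol\mu\|_\infty\le\eta$ has the following properties:

- It lies in the parameter range and ranks the arms correctly in every segment.
- For each arm, its estimated records form a record set $J_k$ of the true prices.
- Its targets satisfy $|\tilde X_{k,i}-X_{k,i}|\le\varepsilon$, where $X_{k,\cdot}$ is the true schedule for $J_k$.

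Decrease $\eta$ so that, for all $k\notin S_i$, the number $q_{k,i}=(\theta_i-\omega\eta)/w_{k,i}$ satisfies $q_{k,i}>\mu_k+\eta$ and $1/d(\mu_k+\eta,q_{k,i})\le n_{k,i}+\varepsilon$.

*Concentration.* Let $\hat\mu_{k,s}$ and $U_{k,s}$ be the average and the index after $s$ samples. Let $\tau_k$ be the last $s$ with $|\hat\mu_{k,s}-\mu_k|>\eta$, or $0$ if there is none. Define
$$\mathcal E=\{U_{k,s}>\mu_k-\eta\text{ for all }k\text{ and }s\ge1\},\qquad \mathcal G=\{\tau_k<s_0\text{ for all }k\}.$$
Chernoff's bound gives $\mathbb E\tau_k<\infty$ and $\mathbb P(\mathcal G^c)=O(e^{-cs_0})$ for some $c>0$.

If $U_{k,s}\le\mu_k-\eta$, then $\hat\mu_{k,s}\le\mu_k-\eta$ and $s\,d(\hat\mu_{k,s},\mu_k-\eta)\ge\log T$. In both families, $d(x,z)\ge d(x,y)+d(y,z)$ for $x\le y\le z$. Therefore
$$s\,d(\hat\mu_{k,s},\mu_k)\ge\log T+s\,d(\mu_k-\eta,\mu_k).$$
By Chernoff's bound, this lower deviation has probability at most $T^{-1}e^{-s\,d(\mu_k-\eta,\mu_k)}$. Summing over $s$ and $k$ gives $\mathbb P(\mathcal E^c)=O(1/T)$.

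*Index rounds.* Suppose $\mathcal E$ holds and an index round of segment $i$ plays an arm $k\notin S_i$ that has $s$ samples. Some $j\in S_i$ is left out, so $w_{k,i}U_k\ge w_{j,i}U_j>\theta_i-\omega\eta$. Thus $U_k>q_{k,i}$. If $s>\tau_k$, this implies $s\,d(\mu_k+\eta,q_{k,i})\le\log T$. In all cases,
$$s\le\max\{\tau_k,\ (n_{k,i}+\varepsilon)\log T\}.\tag{3}$$

Let $T$ be large. On $\mathcal E$, every suboptimal round of any type raises some count $s_k$ from a value at most $\max\{\tau_k,\log^2T\}$. There are thus at most $\sum_k(\tau_k+\log^2T+1)$ such rounds. Since $e^{-cs_0}\log^2T\to0$, the events $\mathcal E^c$ and $\mathcal E\cap\mathcal G^c$ together contribute $O(1)$ to the regret.

*The main event.* On $\mathcal E\cap\mathcal G$, the pilot estimate is $\eta$-accurate and the cap $\log^2T$ is inactive. Every stockpiling phase finishes within its segment, and only $O(\log^2T)$ rounds are suboptimal. An arm therefore leaves its first optimal segment with order $T$ samples. By (3), it is never again played while suboptimal.

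Now take $i\le L_k$. After the stockpiling phase of segment $i$, we have $s_k\ge(X_{k,i}-\varepsilon)\log T$. The schedule is nondecreasing and $X_{k,i}\ge n_{k,i}$. So (3) and induction on $i$ give $s_k\le(X_{k,i}+2\varepsilon)\log T$ at the end of the segment.

It follows that, in segment $i$, arm $k$ is played in at most $(X_{k,i}-X_{k,i-1}+3\varepsilon)\log T$ stockpiling rounds. Each has regret exactly $p_{k,i}$, because its companions are the best $m-1$ arms. The arm is also played in at most $3\varepsilon\log T$ index rounds, each with regret at most $\Delta_{\max}$. The pilot costs $o(\log T)$. Altogether,
$$\limsup_T\frac{\mathcal R(T)}{\log T}\le\sum_k\Gamma_k+6\varepsilon KN_{\mathbf W}\Delta_{\max}.$$
Let $\varepsilon\to0$. ∎

## S2 Proof of Lemma 1

Let $Y_{k,i}\log T$ be the expected number of plays of arm $k$ in segments $1,\dots,i$, with $Y_{k,0}=0$. Any super arm $I$ satisfies $|S_i\setminus I|\ge|I\setminus S_i|$, and $\theta_i>0$. Its gap is therefore at least $\sum_{k\in I\setminus S_i}p_{k,i}$. Hence
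$$\frac{\mathcal R(T)}{\log T}\ge\sum_k\sum_{i\le L_k}p_{k,i}(Y_{k,i}-Y_{k,i-1}),\tag{4}$$
and every summand is nonnegative. We claim that
$$\liminf_TY_{k,i}\ge n_{k,i}\qquad\text{for }i\le L_k.\tag{5}$$

Assume $n_{k,i}>0$. Obtain $\nu'$ by raising $\mu_k$ to an admissible value $\mu'>\theta_i/w_{k,i}$, avoiding the finitely many values that create ties. In $\nu'$, arm $k$ belongs to the unique optimal super arm of segment $i$.

Let $F$ be the event that $k$ is played in more than half of the rounds of segment $i$. The regrets on $\nu$ and $\nu'$ are at least $cT\,\mathbb P_\nu(F)$ and $cT\,\mathbb P_{\nu'}(F^c)$, for some $c>0$. The divergence between the two laws of the history up to the end of segment $i$ equals $Y_{k,i}\,d(\mu_k,\mu')\log T$ [10, Lemma 15.1]. The Bretagnolle–Huber inequality $\mathbb P(F)+\mathbb Q(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$ [10, Theorem 14.2] now gives
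$$T^{-Y_{k,i}\,d(\mu_k,\mu')}=o(T^{a-1})\qquad\text{for every }a>0.$$
Letting $a\downarrow0$ and $\mu'\downarrow\theta_i/w_{k,i}$ proves (5).

In (4), lower $p_{k,i}$ to $P_{k,i}$ and sum by parts. With $P_{k,L_k+1}=0$, the inner sum becomes $\sum_i(P_{k,i}-P_{k,i+1})Y_{k,i}$, whose coefficients are nonnegative. By (5) and monotonicity in $i$, we have $\liminf_TY_{k,i}\ge D_{k,i}$. The lower bound $C(\nu)$ follows.

A policy that knows all the graphs can use the rule that sets $X_i$ to the value of $D$ at the end of the epoch containing $i$. This schedule costs exactly $C_k$, and Lemma 2 applies. ∎

## S3 Proof of Theorem 1

### Lower bound

Any vector $\mathbf w\in[1,\omega]^K$ with $w_K=1$ is the total effect vector of a graph. Indeed, set $\mathbf W[K,k]=w_k-1$ and all other entries to zero.

Fix $1=u_0<u_1<\dots<u_r$ with $1\le r\le N-1$, and let $0<\varepsilon<\omega-1$. The arms are as follows.

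- Arms $1$ and $2$ have mean $1$. They are the only arms with an outgoing edge.
- Arms $3,\dots,m+1$ have total effect $1$ and distinct means above $\omega$.
- Arms $m+2,\dots,K$ have total effect $1$ and distinct means in $(0,1/2)$.

In instance $\nu$, segment $1$ is the first half of the horizon and has $(w_1,w_2)=(1+\varepsilon,1)$. The second half is split into $r$ segments. For $j=1,\dots,r$, segment $j+1$ has
$$(w_1,w_2)=\Big(\omega,\ \frac{\omega}{1+\delta_j}\Big),\qquad \delta_j=\frac{\varepsilon}{\sqrt{Au_j}}\le\varepsilon .$$
The static instance $\nu_0$ keeps the first graph throughout.

The optimal super arm is always $\{1\}\cup\{3,\dots,m+1\}$. The prices and demands of arm $2$ are
$$p_1=\varepsilon,\quad n_1=\frac1{\varepsilon^{2}},\qquad p_{j+1}=\frac{\omega\delta_j}{1+\delta_j},\quad n_{j+1}=\frac{Au_j}{\varepsilon^2}.$$
Each arm $k\ge m+2$ has its largest demand in segment $1$, so $C_k=1/p_{k,1}\le2$. Consequently,
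$$C(\nu_0)\le\frac1\varepsilon+2K,\qquad C(\nu)\le\frac{Au_r}{\varepsilon}+2K.\tag{6}$$

Write $Y_i=Y_{2,i}$ on $\nu$. The policy cannot distinguish $\nu$ from $\nu_0$ in the first half, where each play of arm $2$ costs at least $\varepsilon$. Since it is $A$-competitive on $\nu_0$,
$$\limsup_TY_1\le \frac A{\varepsilon^2}+\frac{2AK}\varepsilon.\tag{7}$$

The policy has logarithmic regret on every instance with the graphs of $\nu$, so (5) applies. By (4), $\mathcal R(T)/\log T\ge\sum_{j=1}^rp_{j+1}(Y_{j+1}-Y_j)$ on $\nu$. Since $p_2>\dots>p_{r+1}$, the coefficients of $Y_2,\dots,Y_{r+1}$ in this sum are positive. The coefficient of $Y_1$ is $-p_2$, and $p_2\le\omega\varepsilon$. Inserting (5) and (7) gives
$$B\Big(\frac{Au_r}\varepsilon+2K\Big)\ \ge\ \frac{\omega\sqrt A}{\varepsilon(1+\varepsilon)}\sum_{j=1}^r\frac{u_j-u_{j-1}}{\sqrt{u_j}}\;-\;2AK\omega .$$
Multiply by $\varepsilon$, let $\varepsilon\to0$, and take the supremum over the sequences $(u_j)$. This yields $B\ge c_N\omega/\sqrt A$. ∎

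*Proof of Remark 3.* Take $A=B$, which is at least $1$ by Lemma 1. Split the first half into finitely many segments with $(w_1,w_2)=((1+\varepsilon)v,v)$, where $v$ rises from $1$ to $\omega/(1+\varepsilon)$ in sufficiently small steps. Let $\nu_0$ follow the same segments and keep the last graph until time $T$. In these segments, arm $2$ has demand $\varepsilon^{-2}$ and price $v\varepsilon\ge\varepsilon$. Thus (6) still holds, and (7) holds for the count over the first half. Each later graph change has norm at most $\omega\varepsilon$, which is at most $\gamma$ for small $\varepsilon$. The rest of the argument is unchanged. ∎

### Upper bound

By Lemma 2, it suffices to bound the cost of (2) for one arm $k$ and an arbitrary record set. If $L=1$, then (1) gives $X_1\le\max\{1,\lambda^2\}\,n_1$. This proves the static claim.

In general, let $M=\beta+2$ and number the epochs $e=1,\dots,E$. Let $\pi_e$ be the price at the record that opens epoch $e$, and let $h_e$ be the value of $D$ at its end. Put $\pi_0=\infty$ and $h_0=h_{-1}=0$. The $\pi_e$ are nonincreasing, and
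$$C_k=\sum_{e=1}^EO_e,\qquad\text{where } O_e=\pi_e(h_e-h_{e-1})\text{ and }O_0=0.$$

*Purchases at records.* Just before record $e$, the stock is at least $\max\{h_{e-1},\lambda^2\pi_{e-1}^{-2},Mh_{e-2}\}$. The amount bought at that record is therefore at most
$$(h_e-h_{e-1})+\lambda^2(\pi_e^{-2}-\pi_{e-1}^{-2})+M(h_{e-1}-h_{e-2}).$$
At price $\pi_e$, the first term costs $O_e$ and the third costs at most $MO_{e-1}$.

For the second term, define $f(u)=\pi_e$ on $(h_{e-1},h_e]$. Let $u\in(\pi_{e-1}^{-2},\pi_e^{-2}]$. Then $\pi_e\le u^{-1/2}$. By (1), the demand at record $e$ is at least $\pi_e^{-2}$, so $u\le h_e$ and hence $\pi_e\le f(u)$. It follows that
$$\sum_e\pi_e(\pi_e^{-2}-\pi_{e-1}^{-2})\le\int_0^{h_E}\min\{f(u),u^{-1/2}\}\,du\le\sum_e\min\{O_e,2\sqrt{h_e}\}.$$

Let $F_e$ be the cost incurred in the other segments of epoch $e$. The total cost is then at most
$$MC_k+\sum_eQ_e,\qquad\text{where } Q_e=O_e+\lambda^2\min\{O_e,2\sqrt{h_e}\}+F_e.\tag{8}$$

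*Each epoch satisfies $Q_e\le(\beta+1)(\beta+2)O_e$.* If $F_e=0$, then $Q_e\le(1+\lambda^2)O_e$, which suffices because $\lambda\le\beta$.

Suppose $F_e>0$. Let $x_0$ be the stock just after the record. During the epoch, the stock rises through values $x_0<x_1<\dots<x_r=h_e$ with $1\le r\le N-1$. For $j\ge1$, the value $x_j$ is the demand of the segment in which it is reached. By (1), the price of that segment is at most $\omega/\sqrt{x_j}$. Apply the definition of $c_N$ to $u_j=x_j/x_0$, and use $x_0\ge\lambda^2/\pi_e^2$:
$$F_e\le\omega\sum_{j=1}^r\frac{x_j-x_{j-1}}{\sqrt{x_j}}\le\frac{c_N\,\omega\,h_e}{\sqrt{x_0}}\le\frac{c_N\,\omega}{\lambda}\,\pi_eh_e\le\beta^2\pi_eh_e .$$

Since $\sqrt{h_e}>\sqrt{x_0}\ge\lambda/\pi_e$, we also have $2\lambda^2\sqrt{h_e}\le2\beta\pi_eh_e$. Together with $O_e\le\pi_eh_e$, this gives
$$Q_e\le(\beta+1)^2\pi_eh_e.$$
Finally, $h_e>x_0\ge Mh_{e-1}$, so
$$\pi_eh_e\le\frac M{M-1}\,O_e=\frac{\beta+2}{\beta+1}\,O_e .$$
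This proves the bound on $Q_e$.

By (8), the total cost is at most $(\beta+2)C_k+(\beta+1)(\beta+2)C_k=(\beta+2)^2C_k$. ∎

## S4 Proof of Theorem 2

*Upper bound.* Fix an arm $k$. The lazy rule costs $\sum_ip_i(D_i-D_{i-1})$. Write $p_i=w_{k,i}\delta_i$, so that $n_i=1/d(\mu_k,\mu_k+\delta_i)$ is a nonincreasing function of $\delta_i$. If $D_i>D_{i-1}$, then $\delta_i\le\delta_j$ for all $j\le i$. Hence $p_i\le\omega\delta_j\le\omega p_j$ for all $j\le i$, that is, $p_i\le\omega P_i$. The cost is at most $\omega C_k$, and Lemma 2 applies.

*Lower bound.* Take $0<\varepsilon<1/2$ with $\omega(1-\varepsilon)>1$. The arms are as follows.

- Arms $1$ and $2$ have mean $1-\varepsilon$.
- Arms $3,\dots,m+1$ have total effect $\omega$ and distinct means in $(1-\varepsilon,1)$.
- Arms $m+2,\dots,K$ have total effect $1$ and distinct means in $(0,1/2)$.

Instance $\nu$ has two segments of equal length, with
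$$(w_1,w_2)=\Big(\frac1{1-\varepsilon},\,1\Big)\qquad\text{and then}\qquad(w_1,w_2)=\Big(\omega,\,\frac\omega{1+\varepsilon}\Big).$$
These total effects are realized as in Section S3. The static instance $\nu_0$ keeps the first graph.

The optimal super arm is always $\{1\}\cup\{3,\dots,m+1\}$, with $\theta_1=1$ and $\theta_2=\omega(1-\varepsilon)>1$. Every demand is zero except that of arm $2$ in segment $2$, which equals $n=1/d(1-\varepsilon,1-\varepsilon^2)>0$. The two prices of arm $2$ are $\varepsilon$ and $\omega\varepsilon(1-\varepsilon)/(1+\varepsilon)$. Hence $C(\nu_0)=0$ and $C(\nu)\le\varepsilon n$.

A $B$-competitive policy has regret $o(\log T)$ on $\nu_0$. Since the two instances agree in the first half, $Y_{2,1}\to0$ on $\nu$. By (4) and (5),
$$B\,\varepsilon n\ \ge\ \omega\,\varepsilon\,\frac{1-\varepsilon}{1+\varepsilon}\,n .$$
Dividing by $\varepsilon n$ and letting $\varepsilon\to0$ gives $B\ge\omega$. ∎
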